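# The Price of Contractivity in Generalized Nash Equilibrium Problems With Local Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct contractive algorithms for generalized Nash equilibrium problems with a strongly monotone Lipschitz pseudogradient, arbitrary closed convex local sets, and $m$ affine coupling inequalities of any rank. We assume a dual error bound at the equilibrium, with a known constant $\chi$. In this setting the forward-backward iteration need not be contractive in any norm. We show that anchored runs of it, restarted from rounded prices, yield a Euclidean contraction with any prescribed factor. Every random choice gives a contraction, and the mean cost exceeds that of the underlying linearly convergent method by a logarithmic factor. For algorithms that only observe the aggregate response to prices, this factor is unavoidable. On potential games with $\chi\ge7$ and $m$ at least a constant times $\chi^5$, halving the distance to the equilibrium price takes $O(\chi)$ queries, whereas halving the distance between two trajectories takes $\Theta(\chi\log m)$ queries in expectation.**

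***Index Terms*—Contractivity, generalized Nash equilibrium problems, oracle complexity.**

## I. Introduction

When selfish agents share limited resources, a coordinator can steer them to a generalized Nash equilibrium (GNE) by pricing those resources. The standard method is the primal-dual forward-backward (FB) algorithm [2], [3]: each agent takes a projected gradient step, and the prices follow the excess demand. See [4] for recent distributed schemes. Two kinds of geometric guarantee are sought for such methods. *Linear convergence* means that every trajectory approaches the equilibrium. *Contractivity* means that any two trajectories approach each other, a property that survives the composition of maps with different fixed points.

Building on [5], [6], Franci and Bianchi [1] proved that the FB algorithm is contractive if the pseudogradient is strongly monotone, the coupling matrix has full row rank, and there are no local constraints. They leave two problems open. The main one is to allow local constraints. The other is to allow time-varying coupling constraints, which is difficult because their norm depends on the coupling matrix.

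With local constraints, linear convergence is known to follow from error bounds, which hold for instance in polyhedral problems [7]–[9]. These results only compare a trajectory with the solution. Contractivity can still fail, because saturated agents ignore small price changes, so two price trajectories can move in parallel. Acceleration can even drive nearby trajectories apart [10]. Converses of Banach's theorem [11] restore contractivity in a metric built from the iteration itself, but this gives no norm common to different games. We instead fix the norm, and ask whether some algorithm is contractive and at what cost.

*Contributions:* We consider strongly monotone games with condition number $\kappa$, closed convex local sets and $m$ affine coupling inequalities. The rank condition is replaced by a dual error bound at the equilibrium, with known constant $\chi$. Let $K=\max\{\chi,\kappa^2\}$. We prove the following:

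- For every $\rho\in(0,1)$, there is a semi-decentralized iteration that is $\rho$-contractive in the Euclidean norm and has the equilibrium as its fixed point. One iteration costs $O(K\log(2mK/\rho))$ FB-type steps in expectation. The norm does not depend on the coupling matrix, so the constraints may change between iterations.
- Contractivity is strictly more expensive than linear convergence. On potential games with $\chi\ge7$ and $m\ge C\chi^5$, the best randomized algorithm that only observes aggregate responses to prices needs $\Theta(\chi\log m)$ queries to halve distances. Halving the error needs only $O(\chi)$.

To our knowledge, neither result was known. The first rests on a general conversion of linearly convergent solvers into contractions. It combines the partial contractivity viewpoint of [1], [6] with threshold rounding [12]. Related randomized rounding is used for Lipschitz extension [13] and for reproducible and Lipschitz algorithms [14], [15]. The second hides a direction in which demand does not react to prices. It adapts the reduction of adaptive queries to block Krylov spaces in [16], and its logarithm has the same origin as in lower bounds for eigenvector computation [17].

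*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|x\|_\Phi^2=\langle\Phi x,x\rangle$ for $\Phi\succ0$. The projection onto and the normal cone of a closed convex set $S$ are $\mathrm{proj}_S$ and $\mathrm N_S$. A map is $\rho$-contractive if it is $\rho$-Lipschitz with $\rho<1$, and nonexpansive if it is $1$-Lipschitz. The floor $\lfloor\cdot\rfloor$ acts entrywise, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ are absolute, except in Remark 1.

## II. Problem Description

### A. Generalized Nash Equilibrium Problem

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to solve

$$\min_{x_i\in\Omega_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad Ax\le b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $n=\sum_in_i$. Let $\Omega=\prod_i\Omega_i$, and let $F(x)=\mathrm{col}((\nabla_{x_i}J_i(x))_i)$ be the pseudogradient.

*Standing Assumption 1 (Convexity):* Each $\Omega_i$ is nonempty, closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and differentiable. □

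*Standing Assumption 2 (Strong monotonicity):* $F$ is $1$-strongly monotone and $\kappa$-Lipschitz on $\mathbb R^n$, and $\|A\|\le1$. □

The two unit constants are obtained by rescaling the costs and the constraints. We seek a pair $\omega^\star=(x^\star,\lambda^\star)$ satisfying the Karush–Kuhn–Tucker conditions

$$0\in F(x^\star)+A^\top\lambda^\star+\mathrm N_\Omega(x^\star),\qquad 0\in b-Ax^\star+\mathrm N_{\mathbb R^m_{\ge0}}(\lambda^\star).\tag{2}$$

Then $x^\star$ is the variational GNE of (1).

For a price $\lambda\in\mathbb R^m$, let $x(\lambda)$ be the unique solution of $0\in F(x)+A^\top\lambda+\mathrm N_\Omega(x)$. The *excess supply* is $D(\lambda)=b-Ax(\lambda)$. Strong monotonicity gives

$$\langle D(\lambda)-D(\lambda'),\lambda-\lambda'\rangle\ge\|x(\lambda)-x(\lambda')\|^2\ge\|D(\lambda)-D(\lambda')\|^2.\tag{3}$$

Hence $x(\cdot)$, $D$ and $\mathrm{Id}-D$ are nonexpansive.

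*Standing Assumption 3 (Elastic equilibrium):* We know a closed convex set $\Lambda\subseteq\mathbb R^m_{\ge0}$ and a constant $\chi\ge1$ such that (2) has a solution with $\lambda^\star\in\Lambda$ and

$$\langle D(\lambda),\lambda-\lambda^\star\rangle\ge\chi^{-2}\|\lambda-\lambda^\star\|^2\quad\text{for all }\lambda\in\Lambda.\tag{4}$$

□

Condition (4) only compares prices with $\lambda^\star$, so $D$ need not be strongly monotone even near $\lambda^\star$. It is equivalent to an error bound for the nonexpansive price update $\mathcal P(\lambda)=\mathrm{proj}_\Lambda(\lambda-D(\lambda))$.

*Lemma 1:* Condition (4) implies

$$\|\lambda-\lambda^\star\|\le(1+\chi^2)\|\lambda-\mathcal P(\lambda)\|\quad\text{for all }\lambda\in\mathbb R^m.\tag{5}$$

Conversely, even without (4), $\|\lambda-\mathcal P(\lambda)\|^2\le2\langle D(\lambda),\lambda-\lambda^\star\rangle$ for all $\lambda\in\Lambda$.

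*Proof:* Let $p=\mathcal P(\lambda)$. By (4) and the projection inequality,

$$\chi^{-2}\|p-\lambda^\star\|^2\le\langle(\lambda-D(\lambda))-(p-D(p)),p-\lambda^\star\rangle\le\|\lambda-p\|\|p-\lambda^\star\|.$$

This gives (5). Now let $\lambda\in\Lambda$ and $D^\star=D(\lambda^\star)$. By (2), $\langle D^\star,\cdot-\lambda^\star\rangle\ge0$ on $\Lambda$. Thus

$$\|\lambda-p\|^2\le\langle D(\lambda),\lambda-p\rangle\le\tfrac12\|D(\lambda)-D^\star\|^2+\tfrac12\|\lambda-p\|^2+\langle D^\star,\lambda-\lambda^\star\rangle,$$

and (3) concludes the proof. ■

*Remark 1 (Scope of the assumption):* By Lemma 1, (4) is necessary, for some $\chi$, for the iteration $\mathcal P$ to converge Q-linearly to $\lambda^\star$ on $\Lambda$. It holds in three classical situations. Write $\epsilon^2$ for the left side of (4).

(i) In the setting of [1], $\Omega=\mathbb R^n$ and $\mu_A=\lambda_{\min}(AA^\top)>0$. Then $\kappa\|x(\lambda)-x^\star\|\ge\|A^\top(\lambda-\lambda^\star)\|$, so (3) gives (4) with $\Lambda=\mathbb R^m_{\ge0}$ and $\chi=\kappa/\sqrt{\mu_A}$.

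(ii) Suppose $\Omega$ is polyhedral and $\lambda^\star$ is unique. For small $\epsilon$ we have $\mathrm N_\Omega(x(\lambda))\subseteq\mathrm N_\Omega(x^\star)$, so $\lambda$ violates the linear system defining $\lambda^\star$ by $O(\epsilon)$. Hoffman's bound [18] gives $\|\lambda-\lambda^\star\|=O(\epsilon)$.

(iii) For arbitrary $\Omega$, the inverse of the maximal monotone operator $-Ax(\cdot)+\mathrm N_{\mathbb R^m_{\ge0}}$ is single-valued and differentiable at almost every point of its domain [19]. By the second part of Lemma 1, the estimate in (ii) therefore holds for almost every $b$ for which (2) is solvable.

In (ii) and (iii), (4) follows on every compact convex $\Lambda\subseteq\mathbb R^m_{\ge0}$ containing $\lambda^\star$, with $\chi$ depending on the data. □

### B. The FB Algorithm

With local constraints, the FB map $\mathcal T:(x,\lambda)\mapsto(x^+,\lambda^+)$ is

$$\begin{aligned}x^+&=\mathrm{proj}_\Omega\big(x-\alpha[F(x)+A^\top\lambda]\big),\\ \lambda^+&=\mathrm{proj}_\Lambda\big(\lambda+\beta[A(2x^+-x)-b]\big).\end{aligned}\tag{6}$$

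A *round* is one execution of (6), or of its first line alone. The next example shows that no choice of weights can extend the result of [1] to this map.

*Example 1:* Let $n=m=1$, $\Omega=[0,2]$, $F(x)=x-2$ and $A=b=1$. Take $\Lambda=[0,\beta+3]$, on which (4) holds with $\lambda^\star=1$. For $\lambda\in[\beta+2,\beta+3]$ we have $\mathcal T(0,\lambda)=(0,\lambda-\beta)$. A map that translates a segment is not contractive in any norm. □

Our results are summarized next. The precise statements are Theorems 2 and 3.

*Theorem 1:* For each $\rho\in(0,1)$ there are $2m+1$ maps that are $\rho$-contractive in the Euclidean norm and have fixed point $\omega^\star$. Evaluating a uniformly chosen one takes $O(K\log(2mK/\rho))$ rounds in expectation, where $K=\max\{\chi,\kappa^2\}$. For algorithms that access the game only through $D$, the logarithmic dependence on $m$ cannot be improved.

## III. Contractivity Analysis

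Throughout this section, $\alpha=1/K$, $\beta=K/4$, and

$$\Phi=\begin{bmatrix}KI&-A^\top\\-A&\frac4KI\end{bmatrix},\qquad\Delta=\mathrm{diag}\big(KI,\tfrac4KI\big).$$

Since $\|A\|\le1$, Young's inequality gives

$$\tfrac1{2K}I\preceq\tfrac12\Delta\preceq\Phi\preceq\tfrac32\Delta\preceq6KI.\tag{7}$$

*Lemma 2 (Properties of $\mathcal T$):* The map $\mathcal T$ fixes $\omega^\star$ and is nonexpansive in $\|\cdot\|_\Phi$. Moreover, for all $\omega\in\mathbb R^{n+m}$,

$$\|\omega-\omega^\star\|_\Phi\le42K\|\omega-\mathcal T(\omega)\|_\Phi.\tag{8}$$

*Proof:* Let $\mathcal A_{\rm f}(\omega)=(F(x),0)$ and $\mathcal A_{\rm b}(\omega)=(A^\top\lambda+\mathrm N_\Omega(x),\,b-Ax+\mathrm N_\Lambda(\lambda))$. As in [3],

$$\mathcal T=(\mathrm{Id}+\Phi^{-1}\mathcal A_{\rm b})^{-1}(\mathrm{Id}-\Phi^{-1}\mathcal A_{\rm f}).$$

By (2), $\omega^\star$ is a zero of $\mathcal A_{\rm f}+\mathcal A_{\rm b}$, hence a fixed point. The backward step is nonexpansive in $\|\cdot\|_\Phi$ by monotonicity. By (7), the forward step increases a squared $\Phi$-distance by at most $(-2+2\kappa^2/K)\|x-x'\|^2\le0$.

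To prove (8), let $\omega^+=\mathcal T(\omega)$, $s=\|\omega-\omega^+\|_\Phi$, and

$$e=(e_x,e_\lambda)=\Phi(\omega-\omega^+)+(F(x^+)-F(x),0)\in(\mathcal A_{\rm f}+\mathcal A_{\rm b})(\omega^+).$$

By (7), $\|e\|_{\Delta^{-1}}\le(\sqrt{3/2}+\sqrt2)s\le3s$. Thus $\|e_x\|\le3\sqrt Ks$ and $K\|e_\lambda\|\le6\sqrt Ks$.

Let $d=\lambda^+-\lambda^\star$ and $\bar x=x(\lambda^\star+d/2)$. Strong monotonicity of $F+\mathrm N_\Omega$ gives $\langle e_x-A^\top d/2,x^+-\bar x\rangle\ge\|x^+-\bar x\|^2$. Hence $\langle A(x^+-\bar x),d\rangle\le\|e_x\|^2/2$. The inclusion for $e_\lambda$ gives $\langle b-Ax^+,d\rangle\le\|e_\lambda\|\|d\|$. Adding these and applying (4) at $\lambda^\star+d/2\in\Lambda$, we obtain

$$\|d\|^2/K^2\le2\langle b-A\bar x,d\rangle\le2\|e_\lambda\|\|d\|+\|e_x\|^2.$$

Therefore $\|d\|/K\le2K\|e_\lambda\|+\|e_x\|\le15\sqrt Ks$.

Comparing the inclusions at $\omega^+$ and $\omega^\star$ gives $\|x^+-x^\star\|^2\le\|e_x\|\|x^+-x^\star\|+\|e_\lambda\|\|d\|$. So $\|x^+-x^\star\|\le13\sqrt Ks$. By (7), $\|\omega^+-\omega^\star\|_\Phi\le41Ks$, and (8) follows. ■

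### A. Partial Contractivity in the Actions

We first build a solver that converges quickly and forgets the initial actions. We use the following result [20, Th. 2.1]. If $\mathcal T$ is nonexpansive on a Hilbert space and fixes $\omega^\star$, then the anchored iterates

$$\omega^{k+1}=\tfrac1{k+2}\omega^0+\tfrac{k+1}{k+2}\mathcal T(\omega^k)$$

satisfy $\|\omega^k-\mathcal T(\omega^k)\|\le2\|\omega^0-\omega^\star\|/(k+1)$.

Let $\mathcal H$ map $\omega^0$ to $\omega^k$, with $k=\lceil168K\rceil$. By induction, $\mathcal H$ is nonexpansive in $\|\cdot\|_\Phi$. By (8), it halves the $\Phi$-distance to $\omega^\star$. Restarting the anchored iteration in this way is standard [21].

Let $\mathcal G_\lambda(x)=\mathrm{proj}_\Omega(x-\kappa^{-2}[F(x)+A^\top\lambda])$. For $\varepsilon\in(0,1)$, define

$$\mathcal S(x,z)=\mathcal H^j\big(\mathcal G_\lambda^i(x),\lambda\big),\qquad\lambda=\mathrm{proj}_\Lambda(z),\tag{9}$$

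where $i=\lceil2\kappa^2\ln(4K/\varepsilon)\rceil$ and $j=\lceil\log_2(16K/\varepsilon)\rceil$.

*Lemma 3 (Partial contractivity):* Evaluating $\mathcal S$ takes $O(K\log(2K/\varepsilon))$ rounds. For all $x,x'\in\mathbb R^n$ and $z\in\mathbb R^m$,

$$\|\mathcal S(x,z)-\mathcal S(x',z)\|\le\varepsilon\|x-x'\|,\tag{10}$$

$$\|\mathcal S(x,z)-\omega^\star\|\le\varepsilon\|(x,z)-\omega^\star\|.\tag{11}$$

*Proof:* The map $\mathcal G_\lambda$ is $\sqrt{1-\kappa^{-2}}$-Lipschitz and fixes $x(\lambda)$. Thus $\mathcal G^i_\lambda$ is $\varepsilon/(4K)$-Lipschitz. By (7), $\mathcal H^j$ is $4K$-Lipschitz in the Euclidean norm. This proves (10).

Next, $\|\mathcal G^i_\lambda(x)-x^\star\|\le\|x-x^\star\|+2\|x(\lambda)-x^\star\|$, and $\|x(\lambda)-x^\star\|\le\|\lambda-\lambda^\star\|\le\|z-\lambda^\star\|$. So the argument of $\mathcal H^j$ lies within $4\|(x,z)-\omega^\star\|$ of $\omega^\star$. The map $\mathcal H^j$ multiplies this distance by at most $4K2^{-j}\le\varepsilon/4$. The number of rounds is $i+j\lceil168K\rceil$. ■

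### B. Rounding the Prices

To make the solver forget the initial price as well, we round that price to a grid. The mesh must shrink with the error, and the jumps between grid cells must be smoothed.

Call $r:\mathbb R^{n+m}\to\mathbb R$ an *$L$-residual* if it is $L$-Lipschitz, $r(\omega^\star)=0$, and $r(\omega)\ge\|\omega-\omega^\star\|$ for all $\omega$. Necessarily $L\ge1$. For $\omega=(x,\lambda)$ and a threshold $s\in[0,1)$, set

$$h_s(\omega)=2^{\lfloor\log_2r(\omega)+s\rfloor},\qquad z_s(\omega)=h_s(\omega)\Big\lfloor\frac{\lambda}{h_s(\omega)}+s\mathbf 1\Big\rfloor.\tag{12}$$

If $r(\omega)=0$, set $z_s(\omega)=\lambda$. Split $[0,1)$ into $W$ equal windows and average over one of them:

$$\mathcal C_w(\omega)=W\int_{w/W}^{(w+1)/W}\mathcal S\big(x,z_s(\omega)\big)\,ds,\qquad w\in\{0,\dots,W-1\}.\tag{13}$$

The integrand is piecewise constant with explicit breakpoints. Thus (13) is a finite convex combination of calls to $\mathcal S$.

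*Proposition 1:* Let $n\ge0$ and $m,W\ge1$. Let $\mathcal S$ be any map, continuous or not, that satisfies (10) and (11), and let $r$ be an $L$-residual. Then:

(i) Each $\mathcal C_w$ fixes $\omega^\star$ and is Lipschitz with constant $37\varepsilon WmL$.

(ii) At any $\omega$, evaluating $\mathcal C_w$ takes one call to $r$ and at most $2m+2$ calls to $\mathcal S$. For uniform $w$, the expected number of calls to $\mathcal S$ is at most $1+(2m+1)/W$.

*Proof:* For $r=r(\omega)>0$, the mesh $h_s$ takes at most two values, $h_0\in(r/2,r]$ and $2h_0$, and it changes at most once. For each of these values, each entry of $z_s$ changes at most once. Hence $s\mapsto z_s$ has at most $2m+1$ breakpoints in total. A window needs one call, plus one for each breakpoint inside it. This proves (ii).

Since $\|z_s-\lambda\|\le2\sqrt m\,r$, (11) gives

$$\|\mathcal S(x,z_s(\omega))-\omega^\star\|\le3\varepsilon\sqrt m\,r(\omega).\tag{14}$$

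This also holds when $r(\omega)=0$, so $\mathcal C_w(\omega^\star)=\omega^\star$.

Take $\omega,\omega'$ at distance $d>0$, with $r=r(\omega)\ge r'=r(\omega')$. By (14), the two integrands in (13) never differ by more than $6\varepsilon\sqrt m\,r$. If $r\le2Ld$, this already proves (i).

Otherwise $r'\ge r-Ld>r/2$. For real $a,a'$, the set of $s\in[0,1)$ with $\lfloor a+s\rfloor\ne\lfloor a'+s\rfloor$ has measure at most $|a-a'|$. So the two meshes differ on a set of measure at most $\log_2(r/r')\le3Ld/r$. The set where the meshes agree but the rounded prices diff has measure at most

$$\|\lambda-\lambda'\|_1\Big(\frac1{h_0}+\frac1{2h_0}\Big)\le\frac{3\sqrt m\,d}{r}.$$

Outside these two sets, (10) applies. Therefore

$$\|\mathcal C_w(\omega)-\mathcal C_w(\omega')\|\le\varepsilon d+W\,\frac{3(L+\sqrt m)d}{r}\,6\varepsilon\sqrt m\,r\le37\varepsilon WmLd.$$

■

### C. Contractivity of the Full Iteration

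*Theorem 2 (Contractivity with local constraints):* Let $\r(\omega)=42K\sqrt{2K}\,\|\omega-\mathcal T(\omega)\|_\Phi$, $L=300K^2$ and $W=2m+1$. Given $\rho\in(0,1)$, let $\mathcal S$ be as in (9) with $\varepsilon=\rho/(37WmL)$. Then every $\mathcal C_w$ fixes $\omega^\star$ and satisfies

$$\|\mathcal C_w(\omega)-\mathcal C_w(\omega')\|\le\rho\|\omega-\omega'\|\quad\text{for all }\omega,\omega'\in\mathbb R^{n+m}.$$

For each $\omega$ and uniform $w$, the evaluation takes $O(K\log(2mK/\rho))$ rounds in expectation. For any fixed $w$, it takes $O(mK\log(2mK/\rho))$ rounds.

*Proof:* By (7) and (8), $r(\omega)\ge\|\omega-\omega^\star\|$. Since $\mathcal T$ is nonexpansive in $\|\cdot\|_\Phi$, the Lipschitz constant of $r$ is at most $42K\sqrt{2K}\cdot2\sqrt{6K}\le L$. Thus $r$ is an $L$-residual, and it costs one round. Now apply Lemma 3 and Proposition 1. ■

*Corollary 1 (Time-varying constraints):* Consider a sequence of games that satisfy Standing Assumptions 1–3 with common $n,m,\kappa,\chi$, but otherwise arbitrary $F,\Omega,A,b,\Lambda$. Let $\omega_k^\star$ solve game $k$. Obtain $\omega^{k+1}$ from $\omega^k$ by the map $\mathcal C_{w_k}$ of game $k$. Then two trajectories with the same indices $w_k$ satisfy $\|\omega^k-\tilde\omega^k\|\le\rho^k\|\omega^0-\tilde\omega^0\|$, and

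$$\limsup_{k\to\infty}\|\omega^k-\omega_k^\star\|\le\frac{\sup_k\|\omega^\star_{k+1}-\omega^\star_k\|}{1-\rho}.$$

*Proof:* All the maps contract the same norm. In particular, $\|\omega^{k+1}-\omega^\star_{k+1}\|\le\rho\|\omega^k-\omega_k^\star\|+\|\omega^\star_{k+1}-\omega^\star_k\|$. ■

*Remark 2:* The iteration is semi-decentralized. The coordinator performs the rounding, and to compute $r$ it needs one additional aggregate, $\sum_i\|x_i-x_i^+\|^2$.

In the setting of [1] with $\|A\|=1$, the bound of [1, Th. 2] needs at least order $\kappa^2+1/\mu_A$ rounds to halve distances. By Remark 1(i), Theorem 2 needs order $\kappa^2+\kappa/\sqrt{\mu_A}$ expected rounds, up to the logarithm. □

## IV. Lower Bound

In a semi-decentralized scheme the local sets are private, and the coordinator learns about them through aggregate demand. We model this as follows.

A *price algorithm* receives $\lambda\in\mathbb R^m_{\ge0}$ and a random seed. It announces prices $\lambda_1,\lambda_2,\ldots\in\mathbb R^m$, observes $D(\lambda_t)$ after each announcement, and stops with an output $\mathcal M(\lambda)$. Its rules are arbitrary measurable functions of the past. It *halves distances with cost $q$* on a class of games if, for every game in the class and all $\lambda,\lambda'\in\mathbb R^m_{\ge0}$:

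- the expected number of queries is at most $q$;
- $\mathcal M(\lambda^\star)=\lambda^\star$ almost surely;
- $\mathbb E\|\mathcal M(\lambda)-\mathcal M(\lambda')\|\le\frac12\|\lambda-\lambda'\|$ for some coupling of the two runs.

The last requirement is weaker than contractivity for every seed.

We first construct games in which demand ignores one price direction on a cone, although (4) holds globally. For a unit vector $v$, write $y_v=\langle y,v\rangle$ and $y_\perp=y-y_vv$.

*Lemma 4 (A flat direction):* Let $\chi\ge7$, $\nu=4/\chi^2$ and $\lambda^\star\in\mathbb R^m_{\ge0}$. Let $H$ be symmetric, with $Hv=0$ and with its other eigenvalues in $[\nu,1/3]$. Then there is a game with $F=\mathrm{Id}$, $AA^\top=I$ and multiplier $\lambda^\star$ that satisfies (4) on $\mathbb R^m_{\ge0}$, and in which

$$D(\lambda^\star+y)=Hy\quad\text{whenever}\quad3|y_v|\le\|y_\perp\|.\tag{15}$$

*Proof:* Let $M=H(I-2H)^{-1}$. Define a norm by $\|z\|_\circ^2=\max\{\langle Mz,z\rangle,\nu z_v^2\}$, and let $\|\cdot\|_*$ be its dual norm. Consider one agent with action $x=(a,\tau)\in\mathbb R^m\times\mathbb R$, cost $\frac12\|x\|^2$, coupling constraint $a\le0$, and the closed convex local set

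$$\Omega=\big\{(a,\tau):\tau\ge(\|a\|_*^2+\|a-\lambda^\star\|^2)^{1/2}\big\}.$$

At price $\lambda^\star+y$, the agent minimizes $\|a\|^2+\frac12\|a\|_*^2+\langle y,a\rangle$. By conjugacy, $D(\lambda^\star+y)=\nabla g(y)$, where

$$g(y)=\min_z\ \tfrac12\|z\|_\circ^2+\tfrac14\|y-z\|^2.\tag{16}$$

In particular $D(\lambda^\star)=0$, so (2) holds. The function $g$ is homogeneous of degree two, and $\|z\|_\circ^2\ge\nu\|z\|^2/2$. Hence

$$\langle\nabla g(y),y\rangle=2g(y)\ge\frac{\nu}{2(1+\nu)}\|y\|^2\ge\chi^{-2}\|y\|^2.$$

Now let $3|y_v|\le\|y_\perp\|$ and $z=(I-2H)y$. This $z$ minimizes the minorant of the objective in (16) obtained by replacing $\|z\|_\circ^2$ with $\langle Mz,z\rangle$. Moreover, $\langle Mz,z\rangle\ge\nu\|y_\perp\|^2/9\ge\nu z_v^2$, so the minorant is exact at $z$. Thus $z$ solves (16), and $\nabla g(y)=(y-z)/2=Hy$. ■

Next we describe what an algorithm can do against a randomly rotated linear response.

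*Lemma 5 (Form of the queries):* Fix a matrix $H$, vectors $\bar\lambda,\theta,d\in\mathbb R^m$, and an integer $p<m/2$. Let $U$ be a uniformly random orthogonal matrix. Start a price algorithm at $\bar\lambda+U(\theta+d)$, and answer each query $\lambda$ with $UH(U^\top(\lambda-\bar\lambda)-\theta)$. Let $\lambda_1,\dots,\lambda_p$ be its first $p$ points, where the output counts as a point and is repeated after stopping.

Then, on an enlarged probability space, there are independent standard Gaussian vectors $\xi_1,\dots,\xi_p$ such that each $y=U^\top(\lambda_t-\bar\lambda)-\theta$ has the form

$$y=P(H)d-R(H)\theta+\sum_{i=1}^pZ_i(H)\xi_i,\qquad P(0)+R(0)=1.\tag{17}$$

Here $P,R,Z_i$ are random real polynomials of degree less than $p$, depending on $t$.

*Proof:* Fix the seed. Let $u_t=U^\top(\lambda_t-\bar\lambda)$, and let $E_t$ be the span of $\theta+d$ and of the vectors $u_s$ and $H(u_s-\theta)$ with $s<t$.

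Condition on $u_1,\dots,u_{t-1}$ and on the restriction of $U$ to $E_t$. Then $\lambda_t$ is determined, and $U$ restricts to a uniformly random isometry from $E_t^\perp$ onto $(UE_t)^\perp$. This holds by induction on $t$. Each step reveals the preimage of one determined vector and then the image of another, and both operations preserve uniformity on the remaining complement.

So the component of $u_t$ in $E_t^\perp$ either vanishes or has a uniformly random direction. The projection of a fresh Gaussian vector onto $E_t^\perp$ also has a uniformly random direction. We can therefore choose $\xi_t$ standard Gaussian, independent of the past, with $u_t\in E_t+\mathbb R\xi_t$.

Consider the linear space of vectors $P(H)d+\tilde R(H)\theta+\sum_{i\le t}Z_i(H)\xi_i$ with degrees less than $t$ and $P(0)=\tilde R(0)$. It contains $\theta+d$, and $u\mapsto H(u-\theta)$ maps it into the corresponding space for $t+1$. By induction it contains $u_t$. Taking $R=1-\tilde R$ gives (17). ■

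*Theorem 3 (The price of contractivity):* Consider the potential games, meaning those in which $F$ is a gradient, that satisfy Standing Assumptions 1–3 with given $m,\chi$ and $\Lambda=\mathbb R^m_{\ge0}$. Let $q^\star$ be the infimal cost of a price algorithm that halves distances on this class. There are absolute constants $c,C>0$ such that, for $\chi\ge7$ and $m\ge C\chi^5$,

$$c\,\chi\ln m\le q^\star\le C\chi\ln m.$$

The lower bound already holds for $F=\mathrm{Id}$ and $AA^\top=I$. In contrast, $\lceil4\chi\rceil$ deterministic queries halve the distance to $\lambda^\star$, for every $m$.

*Proof: Upper bounds.* Let $F=\nabla f$. Then $D$ is the gradient of the convex function

$$\psi(\lambda)=\langle b,\lambda\rangle-\min_{x\in\Omega}\{f(x)+\langle\lambda,Ax\rangle\}.$$

Integrating (4) along a segment gives $\psi(\lambda)-\psi(\lambda^\star)\ge\|\lambda-\lambda^\star\|^2/(2\chi^2)$ on $\Lambda$. Since $D$ is $1$-Lipschitz, $k$ steps of the accelerated projected gradient method achieve $\psi(\lambda^k)-\psi(\lambda^\star)\le2\|\lambda^0-\lambda^\star\|^2/(k+1)^2$ [22, Th. 4.4]. So $k=\lceil4\chi\rceil$ steps halve the error.

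Projecting onto $\Lambda$ and restarting gives a map that satisfies (11) with $O(\chi\log(2/\varepsilon))$ queries. By (5), $(1+\chi^2)\|\lambda-\mathcal P(\lambda)\|$ is a $2(1+\chi^2)$-residual. Proposition 1, with $n=0$ and $W=2m+1$, gives $q^\star=O(\chi\log(m\chi))=O(\chi\log m)$.

*Lower bound: the instance.* Suppose an algorithm halves distances with cost $q$. Set

$$Q=\lfloor100q\rfloor+1,\qquad p=Q+1,\qquad B=e^{8Q/\chi},\qquad\delta=\frac1{10B}.$$

We derive a contradiction from $m\ge C_0p^4B^4$, where $C_0$ is a large absolute constant. Under this hypothesis, $k=\lfloor(m-1)/p\rfloor$ satisfies

$$k\ge C_0p^3B^4/2.\tag{18}$$

Let $\sigma_1,\dots,\sigma_p$ be the extreme points of the Chebyshev polynomial $T_Q$, transplanted to $[\nu,1/3]$. The Lagrange weights for evaluation at $0$ alternate in sign, as do the values of that polynomial. So their absolute values sum to

$$T_Q\Big(\frac{1+3\nu}{1-3\nu}\Big)\le\Big(\frac{1+\sqrt{3\nu}}{1-\sqrt{3\nu}}\Big)^Q\le B,$$

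where we used $\sqrt{3\nu}=\sqrt{12}/\chi\le1/2$. Hence

$$|P(0)|\le B\max_j|P(\sigma_j)|\quad\text{whenever }\deg P<p.\tag{19}$$

Choose a unit vector $v$ and mutually orthogonal $k$-dimensional subspaces $V_1,\dots,V_p\subset v^\perp$. Let $H$ equal $0$ on $v$, $\sigma_j$ on $V_j$, and $1/3$ on the remaining directions. Pick orthonormal $e_j,f_j\in V_j$, and set

$$\theta=\sqrt k\sum_jf_j,\qquad d_\pm=\sum_je_j\pm\delta v,\qquad\bar\lambda=(\|\theta\|+\|d_+\|)\mathbf 1.$$

For a uniformly random orthogonal $U$, take the game of Lemma 4 with matrix $UHU^\top$, direction $Uv$, and multiplier $\lambda^\star=\bar\lambda+U\theta$. The starting prices are $\lambda_\pm=\lambda^\star+Ud_\pm$. All three prices are nonnegative, and $\|\lambda_+-\lambda_-\|=2\delta$.

*The queries stay in the flat cone.* Fix a sign. Consider first the run of Lemma 5 with $d=d_\pm$, in which all answers are linear. Let $\Gamma_j$ be the Gram matrix of $e_j$, $f_j$ and the vectors $\mathrm{proj}_{V_j}(\xi_i)/\sqrt k$, $i\le p$. Each entry of $\Gamma_j-I$ has second moment at most $2/k$. By Markov's inequality for the squared Frobenius norm, $\Gamma_j\succeq I/4$ holds for all $j$, except with probability

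$$4p(p+2)^2/k\le0.01.$$

Also $\sum_i|\langle\xi_i,v\rangle|\le100p$, except with probability $0.01$.

Suppose both properties hold, and let $y$ be as in (17). Projecting onto $V_j$ gives

$$2\|y_\perp\|\ge\max\big\{|P(\sigma_j)|,\ \sqrt k|R(\sigma_j)|,\ \sqrt k\max_i|Z_i(\sigma_j)|\big\}.$$

By (19), $|P(0)|\le2B\|y_\perp\|$, while $|R(0)|$ and each $|Z_i(0)|$ are at most $2B\|y_\perp\|/\sqrt k$. Now

$$y_v=\pm\delta P(0)+\sum_iZ_i(0)\langle\xi_i,v\rangle,\qquad P(0)=1-R(0).$$

Using (18), we conclude that

$$|y_v|\le\Big(\frac15+\frac{200pB}{\sqrt k}\Big)\|y_\perp\|\le\frac13\|y_\perp\|,\tag{20}$$

$$|y_v\mp\delta|\le\frac{201pB}{\sqrt k}\|y_\perp\|.\tag{21}$$

By (15) and (20), the linear answers are the true answers of the game. So the first $p$ points of the two runs coincide.

*The initial offset survives.* By Markov's inequality, the true run stops within $Q$ queries, except with probability $0.01$. Comparison with the run from $\lambda^\star$ gives

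$$\mathbb E\|\mathcal M(\lambda_\pm)-\lambda^\star\|\le\tfrac12\|d_\pm\|\le\sqrt p.$$

Thus the output error is at most $100\sqrt p$, except with probability $0.01$. Outside the four exceptional events, (18) and (21) yield

$$\pm\langle\mathcal M(\lambda_\pm)-\lambda^\star,Uv\rangle\ge\delta-\frac{20100\,p^{3/2}B}{\sqrt k}\ge0.9\,\delta.\tag{22}$$

Averaging over $U$, there is one game in which the failure probabilities of (22) for the two signs sum to at most $0.08$. In that game, under every coupling,

$$\mathbb E\|\mathcal M(\lambda_+)-\mathcal M(\lambda_-)\|\ge0.92\cdot1.8\,\delta>\tfrac12\|\lambda_+-\lambda_-\|.$$

This is the desired contradiction.

Therefore $m<C_0p^4B^4\le16C_0\chi^4e^{36Q/\chi}$, because $p\le2\chi e^{Q/\chi}$. For $m\ge C\chi^5$ with $C$ large, we have $m/(16C_0\chi^4)\ge m^{1/5}$. Hence $Q\ge(\chi\ln m)/180$, and $q\ge(Q-1)/100\ge c\chi\ln m$. ■

*Remark 3:* The dependence on $m$ is caused by the local constraints. In the setting of [1], (3) shows that $\mathcal P$ is contractive with factor $\sqrt{1-\mu_A/\kappa^2}$, whatever $m$ is.

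With local constraints, Theorem 3 also excludes remedies based on memory or on uniformly equivalent weighted norms. Consider any iteration that makes one query per step and stays at $\lambda^\star$ when started there. On the class of Theorem 3, it cannot satisfy $\|\lambda^k-\tilde\lambda^k\|\le C'\rho^k\|\lambda^0-\tilde\lambda^0\|$ with $C'$ and $\rho<1$ independent of $m$. □

## V. Extensions and Outlook

Under a dual error bound, local constraints and changing coupling matrices are compatible with Euclidean contractivity. For price algorithms on potential games with many constraints, the optimal cost of contractivity exceeds that of accelerated linear convergence by a factor of order $\log m$.

Proposition 1 uses nothing specific to the FB algorithm. For example, suppose projections onto the whole feasible set $\mathcal X$ are available. The extragradient method converges linearly [23] and needs $O(\kappa\log(2/\varepsilon))$ evaluations of $F$ to achieve (11). The function $(1+\kappa)\|x-\mathrm{proj}_{\mathcal X}(x-F(x))\|$ is an $O(\kappa^2)$-residual [24]. Rounding all $n$ actions therefore gives a $\rho$-contraction with $O(\kappa\log(2n\kappa/\rho))$ expected evaluations. The projected pseudogradient method needs order $\kappa^2\log(1/\rho)$.

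Three questions remain open. First, for deterministic price algorithms and fixed $\chi$, our bounds leave a gap between $\log m$ and $m\log m$ worst-case queries. Second, Theorem 3 does not cover algorithms that call the local projections at arbitrary points, so it does not prove Theorem 2 optimal in that stronger model. Third, our construction needs upper bounds on $\kappa$ and $\chi$, and we do not know whether an adaptive scheme can achieve the same guarantees without them.
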